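# A Short Proof of Last-iterate Convergence to Extensive-form Perfect Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nash equilibrium of a sequential game may respond badly to mistakes, and the *extensive-form perfect equilibrium* (EFPE) is a classical remedy. Bernasconi, Marchesi, and Trovò (2022) designed a first-order algorithm for two-player zero-sum games, and their main theorem states that its last iterates converge to an exact EFPE. We give a short, elementary, and self-contained proof of this theorem. The key observation is that the epigraph of the Nash gap of a perturbed game is a polytope whose vertices are rational functions of the tremble. This replaces the iterated limits of the original argument. The proof also identifies the limit as the EFPE of maximum dilated entropy, makes explicit an exponent that was left unspecified, and supplies some steps missing from the original analysis.

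## 1 Introduction

Iterative methods for finding *Nash equilibria* (NEs) of two-player zero-sum games with imperfect information are behind the strongest Poker programs (Brown and Sandholm, 2018). However, an NE says little about how to play once somebody has made a mistake. The *extensive-form perfect equilibrium* (EFPE) of Selten (1975) addresses this by forcing every action to have probability at least $\epsilon$ and then letting $\epsilon$ vanish.

Reaching this limit with an iterative method is delicate. Bernasconi, Marchesi, and Trovò (2022), henceforth BMT, add an entropic regularizer of weight $1/\lambda$ to the perturbed game. They run optimistic mirror descent in phases of growing length and update $(\lambda,\epsilon)$ between phases. Their main result, Theorem 4, says that the outputs of the phases converge to an EFPE when $1/\lambda<\epsilon^d$ for a large enough $d$. Its derivation uses eight lemmas, three earlier theorems, a corollary on iterated limits, and an imported strong convexity result.

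In this paper, we prove that theorem from two lemmas and two intermediate theorems. The argument has three steps.

1. For small $\epsilon$, the epigraph of the perturbed Nash gap is the convex hull of finitely many points that depend rationally on $\epsilon$. It follows in a few lines that the regularized equilibria converge to the EFPE minimizing the regularizer.
2. Each update is a linear equation between gradients of the regularizer. This equation replaces the proximal inequalities used by BMT to get linear convergence within a phase.
3. The divergence at the start of phase $k$ is at most $e^{O(k)}$, while the phase contracts it superexponentially.

Besides calculus and basic facts on linear systems and polytopes, we use only the minimax theorem and Pinsker's inequality. No result of BMT is used.

## 2 Related Works

This section discusses the original proof and the sources of the ideas that we borrow.

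The only earlier proof that we know is that of BMT. All numbering and comments refer to their arXiv paper, whose proofs we have not compared with those of the conference version (Bernasconi et al., 2024). Three of its steps need more justification than is given there.

- The proof of their Theorem 2 presupposes that an iterated limit exists and that the inner limit is uniform in $\epsilon$. It also lets $d$ depend on the target accuracy.
- The proof of their Theorem 3 uses $4\lambda\eta^2\|U\|^2\le\lambda+\eta$. This fails at the permitted learning rate $\eta=1/(\sqrt2\|U\|)$ once $\lambda>\eta$.
- The proof of their Theorem 4 treats the divergence at the start of a phase as bounded independently of the phase.

Our Theorems 1, 2, and 3 establish these three statements, respectively.

Exact refinements can be computed through linear programs parametrized by the tremble (Miltersen and Sørensen, 2010; Farina and Gatti, 2017; Farina, Gatti, and Sandholm, 2018). These works exploit the fact that basic solutions are rational in the parameter, an idea found already in Jeroslow (1973). We apply it to all the vertices of a polytope, including the suboptimal ones. This gives an "almost implies near" statement, akin to the one that Etessami et al. (2014) obtain by quantifier elimination. The comparison argument by which a vanishing regularizer selects its own minimizer is classical (Browder, 1966; Attouch, 1996).

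Iterative methods with guarantees for a fixed tremble are given by Farina, Kroer, and Sandholm (2017), Kroer, Farina, and Sandholm (2017), Liu et al. (2022), and Ren et al. (2025). The updates studied here are a variant of those of Rakhlin and Sridharan (2013). We analyze them with the same potential as BMT and Liu et al. (2022). Working with exact equations between log-probabilities follows the treatment of matrix games by Cen, Wei, and Chi (2021). Dilated regularizers are due to Hoda et al. (2010), and the telescoping of weights in Lemma 1 follows Farina, Kroer, and Sandholm (2019).

## 3 Preliminaries

We adopt the setting of BMT, with a notation that handles both players at once. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We use two standard results.

- *Minimax theorem.* A continuous concave-convex function on a product of two nonempty compact convex sets has a saddle point.
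- *Pinsker's inequality.* Probability vectors $p,p'$ satisfy $\sum_a p_a\log(p_a/p'_a)\ge\frac12\|p-p'\|_1^2$.

### 3.1 Games in Sequence Form

An *EFG* is a finite two-player zero-sum extensive-form game with perfect recall and payoffs in $[-1,1]$. The letter $I$ ranges over the information sets (infosets) of both players, and $a$ ranges over the $n_I$ actions at $I$. We write $\sigma(I)$ for the sequence of own actions leading to $I$, and $Ia$ for its extension by $a$. Let $N$ be the total number of sequences, including the two empty ones $\varnothing_1,\varnothing_2$. Let $h\ge1$ be the largest number of actions in a sequence.

In sequence form (von Stengel, 1996), a strategy profile is a nonnegative vector $z=(x,y)\in\mathbb R^N$ such that
$$
z[\varnothing_1]=z[\varnothing_2]=1,\qquad \sum_a z[Ia]=z[\sigma(I)]\quad\text{for all }I. \tag{1}
$$
The first player's expected payoff is $x^\top Uy\in[-1,1]$ for a fixed matrix $U$. We set $Gz:=(-Uy,\,U^\top x)$, so that $G$ is skew-symmetric and $\|G\|=\|U\|$. We let $V$ be the linear space parallel to the affine space (1), and $\Pi$ the orthogonal projection onto $V$.

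### 3.2 Perturbed Games and Perfect Equilibria

As in BMT, trembles never exceed $\epsilon_{\max}:=\min_I 1/(2n_I)$. For $0\le\epsilon\le\epsilon_{\max}$, define
$$
s^\epsilon_{Ia}(z):=z[Ia]-\epsilon\,z[\sigma(I)],\qquad q^\epsilon_{Ia}(z):=\frac{s^\epsilon_{Ia}(z)}{z[\sigma(I)]}.
$$
Thus $s^\epsilon_{Ia}$ is linear, and $q^\epsilon_{Ia}$ is the probability of playing $a$ at $I$, minus $\epsilon$. Let $\mathcal Z^\epsilon$ be the polytope of profiles at which all the $s^\epsilon_{Ia}$ are nonnegative. A point of $\mathcal Z^\epsilon$ is *interior* if they are all positive. The profile $u$ that plays uniformly everywhere is interior, since $s^\epsilon_{Ia}(u)\ge u[Ia]/2$.

The Nash gap of $z=(x,y)\in\mathcal Z^\epsilon$ in the perturbed game is
$$
\operatorname{Gap}^\epsilon(z):=\max_{(x',y')\in\mathcal Z^\epsilon}\big(x'^\top Uy-x^\top Uy'\big)=\max_{w\in\mathcal Z^\epsilon}\langle Gw,z\rangle\in[0,2].
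$$

**Definition 1.** For $\epsilon>0$, an *$\epsilon$-EFPE* is a point $z\in\mathcal Z^\epsilon$ with $\operatorname{Gap}^\epsilon(z)=0$. An *EFPE* is a limit of $\epsilon_k$-EFPEs along some sequence $\epsilon_k\to0$. We denote the two sets by $\mathcal E^\epsilon$ and $\mathcal E$.

This is the sequence-form notion used by BMT. Each $\mathcal E^\epsilon$ is nonempty by the minimax theorem. All sequences $\epsilon_k$ below take values in $(0,\epsilon_{\max}]$.

## 4 From Regularized Equilibria to an EFPE

We first recall the regularized-perturbed games, and then determine the limit of their equilibria. The proofs are in Appendix A.

### 4.1 The Regularizer

The weights and the regularizer of BMT are
$$
\alpha_I:=2+2\max_a\sum_{J:\,\sigma(J)=Ia}\alpha_J,\qquad
H^\epsilon(z):=\sum_{I,a}\alpha_I\,s^\epsilon_{Ia}(z)\log q^\epsilon_{Ia}(z),
$$
where terms with $s^\epsilon_{Ia}(z)=0$ are zero. Each term equals $\alpha_Iz[\sigma(I)]\,q\log q$ with $q=q^\epsilon_{Ia}(z)$, and $q\log q$ is bounded and continuous on $[0,1]$. Hence $H^\epsilon(z)$ is bounded and jointly continuous on $\{(\epsilon,z):0\le\epsilon\le\epsilon_{\max},\ z\in\mathcal Z^\epsilon\}$.

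At an interior point $z$, let $\nabla H^\epsilon(z)\in V$ be the gradient of $H^\epsilon$ as a function on the affine space (1). The Bregman divergence is
$$
D^\epsilon(w|z):=H^\epsilon(w)-H^\epsilon(z)-\langle\nabla H^\epsilon(z),w-z\rangle .
$$
The remaining properties that we need follow from a formula for the gradient.

**Lemma 1.** *Let $0\le\epsilon\le\epsilon_{\max}$, and let $z,w$ be interior points of $\mathcal Z^\epsilon$.*

*(i) For all $v\in V$, we have $\langle\nabla H^\epsilon(z),v\rangle=\sum_{I,a}\alpha_I\,s^\epsilon_{Ia}(v)\log q^\epsilon_{Ia}(z)$.*

*(ii) $D^\epsilon(w|z)\ge\|w-z\|^2$, and $H^\epsilon$ is strictly convex on all of $\mathcal Z^\epsilon$.*

*(iii) If $\epsilon>0$, the minimizer over $\mathcal Z^\epsilon$ of $H^\epsilon$ plus any linear function is interior.*

Split $H^\epsilon(z)=H_1^\epsilon(x)+H_2^\epsilon(y)$ according to the owner of each infoset. For $\lambda,\epsilon>0$, the game $\mathcal G(\lambda,\epsilon)$ is played on $\mathcal Z^\epsilon$ with payoff $x^\top Uy-H_1^\epsilon(x)/\lambda+H_2^\epsilon(y)/\lambda$. By the minimax theorem and strict convexity, it has a unique NE $z^\star_{\lambda,\epsilon}$. The two best-response conditions read
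$$
z^\star_{\lambda,\epsilon}=\arg\min_{w\in\mathcal Z^\epsilon}\Big\{\langle Gz^\star_{\lambda,\epsilon},w\rangle+\tfrac1\lambda H^\epsilon(w)\Big\}. \tag{2}
$$

### 4.2 Which EFPE Is Selected

The next lemma is the heart of the proof. It says that every EFPE can be approached along *every* sequence of trembles, and that a polynomially small gap is as good as a zero gap.

**Lemma 2.** *The set $\mathcal E$ is a nonempty polytope. Moreover, for every sequence $\epsilon_k\to0$:*

*(i) every $w\in\mathcal E$ is the limit of some points $w_k\in\mathcal E^{\epsilon_k}$;*

*(ii) if $z_k\in\mathcal Z^{\epsilon_k}$ and $\operatorname{Gap}^{\epsilon_k}(z_k)=o(\epsilon_k^{Nh})$, then all limit points of $(z_k)$ lie in $\mathcal E$.*

Since $H^0$ is continuous and strictly convex, there is a unique EFPE of maximum dilated entropy,
$$
\bar z:=\arg\min_{w\in\mathcal E}H^0(w).
$$
Part (ii) of the lemma forces the regularized equilibria towards $\mathcal E$, while part (i) lets us compare them with every point of $\mathcal E$. Formally:

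**Theorem 1.** *Fix an EFG and $d\ge Nh+1$. If $\epsilon_k\to0$ and $\lambda_k>\epsilon_k^{-d}$, then $z_k^\star:=z^\star_{\lambda_k,\epsilon_k}$ converges to $\bar z$.*

## 5 The Last-iterate Algorithm

We now turn to the algorithm of BMT, whose $k$-th phase approximates $z_k^\star$. The proofs for this section are in Appendix B. Written jointly for the two players, an update in phase $k$ is
$$
\operatorname{Prox}_k(z,z'):=\arg\min_{w\in\mathcal Z^{\epsilon_k}}\Big\{\langle Gz',w\rangle+\tfrac1{\lambda_k}H^{\epsilon_k}(w)+\tfrac1\eta D^{\epsilon_k}(w|z)\Big\}.
$$
It is defined for interior $z$, and its value is interior by Lemma 1(iii).

> **Algorithm 1** (Algorithms 1 and 2 of BMT).
>
> *Input:* a schedule $(\lambda_k,\epsilon_k)_{k\ge1}$, a growth rate $\beta>1$, a learning rate $\eta>0$, and any interior point $z$ of $\mathcal Z^{\epsilon_1}$.
>
> For $k=1,2,\dots$:
> 1. Set $T_k:=\lceil\beta^k\rceil$ and $z^{(k)}_{-1/2}:=z^{(k)}_0:=z$.
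> 2. For $t=0,\dots,T_k-1$, set
> $$z^{(k)}_{t+1/2}:=\operatorname{Prox}_k\big(z^{(k)}_{t-1/2},z^{(k)}_t\big),\qquad z^{(k)}_{t+1}:=\operatorname{Prox}_k\big(z^{(k)}_{t+1/2},z^{(k)}_t\big).$$
> 3. Set $z:=z^{(k)}_{T_k}$.

The original pseudocode leaves $z_0^{(k)}$ implicit, and one of its four updates has the misprint $\eta$ for $1/\eta$.

The algorithm tacitly requires each warm start to be interior to the new polytope. This is automatic for nonincreasing $\epsilon_k$, and in that case we analyze the algorithm exactly as written. If $\epsilon_k>\epsilon_{k-1}$, the warm start can leave the domain of $H^{\epsilon_k}$, and BMT do not specify how to proceed. To cover such schedules too, we adopt the following convention: *when $\epsilon_k>\epsilon_{k-1}$ and some $q^{\epsilon_k}_{Ia}(z)$ is below $e^{-T_k}$, phase $k$ starts from $u$ instead of $z$.*

Each phase converges linearly. Formally:

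**Theorem 2.** *If $\eta\|U\|\le1$, then for every $k$ and $0\le t\le T_k$,*
$$
\big\|z_k^\star-z^{(k)}_t\big\|^2\le6\Big(\frac{\lambda_k}{\lambda_k+\eta}\Big)^{t}D^{\epsilon_k}\big(z_k^\star\,\big|\,z_0^{(k)}\big).
$$

### 5.1 Convergence Across Phases

It remains to control the divergence in Theorem 2, whose definition changes with $\epsilon_k$. A crude exponential bound is enough, and it yields the main result.

**Theorem 3 (Main theorem).** *Fix an EFG, $d\ge Nh+1$, $\beta>1$, and $\eta>0$ with $\eta\|U\|\le1$. Suppose that*
$$
\epsilon_k\to0,\qquad \lambda_k>\epsilon_k^{-d},\qquad \lambda_k=o(\beta^k/k).
$$
*Then the outputs $z^{(k)}_{T_k}$ of Algorithm 1 converge, and their limit is the EFPE $\bar z$.*

Theorem 4 of BMT assumes $\eta\le\lambda_k^2\le\eta\beta^k/2$, and it inherits $\eta\le1/(\sqrt2\|U\|)$ from their Theorem 3. These conditions imply ours, so Theorem 3 contains their statement, with "sufficiently large $d$" made explicit. We do not claim that the exponent $Nh+1$ is the smallest possible.

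## Appendix Index

- Appendix A proves Lemma 1, Lemma 2, and Theorem 1.
- Appendix B proves Theorems 2 and 3.

## A Proofs for Section 4

**Proof of Lemma 1.** We drop the superscript $\epsilon$.

(i) Differentiate $H$ along $v$ by the product rule. The factors $s_{Ia}$ give the stated sum. The logarithms give $\sum_I\alpha_Iz[\sigma(I)]\sum_a\partial_vq_{Ia}(z)$, which vanishes because $\sum_aq_{Ia}=1-n_I\epsilon$ is constant.

(ii) Put $v:=w-z$ and $\delta_I:=(q_{Ia}(w)-q_{Ia}(z))_a$. The entries of $\delta_I$ sum to zero, so $\|\delta_I\|^2\le\|\delta_I\|_\infty\|\delta_I\|_1\le\frac12\|\delta_I\|_1^2$. By (i) and Pinsker's inequality, rescaled to vectors of common mass $1-n_I\epsilon\le1$,
$$
D(w|z)=\sum_I\alpha_I\,w[\sigma(I)]\sum_aq_{Ia}(w)\log\frac{q_{Ia}(w)}{q_{Ia}(z)}\ \ge\ \sum_I\alpha_I\,w[\sigma(I)]\,\|\delta_I\|^2 .
$$
With $b_a:=z[Ia]/z[\sigma(I)]$, we have $v[Ia]=w[\sigma(I)]\,\delta_I[a]+b_a\,v[\sigma(I)]$. Since $w[\sigma(I)]\le1$ and $\sum_ab_a^2\le1$, squaring gives
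$$
\tfrac12\sum_av[Ia]^2\le w[\sigma(I)]\,\|\delta_I\|^2+v[\sigma(I)]^2 .
$$
As $v$ vanishes on the empty sequences, the last two displays and the definition of $\alpha_I$ yield
$$
D(w|z)\ge\sum_{I,a}\Big(\frac{\alpha_I}2-\sum_{J:\,\sigma(J)=Ia}\alpha_J\Big)v[Ia]^2\ge\|v\|^2 .
$$
Thus $H-\|\cdot\|^2$ is convex on the interior, and by continuity on all of $\mathcal Z^\epsilon$. So $H$ is strictly convex.

(iii) Let $p\in\mathcal Z^\epsilon$ not be interior. Its coordinates are positive because $\epsilon>0$. For $0<\tau<1$ the point $p_\tau:=p+\tau(u-p)$ is interior, and by (i)
$$
\frac{\mathrm d}{\mathrm d\tau}H(p_\tau)=\sum_{I,a}\alpha_I\big(s_{Ia}(u)-s_{Ia}(p)\big)\log q_{Ia}(p_\tau).
$$
As $\tau\to0$, the terms with $s_{Ia}(p)=0$ tend to $-\infty$ and the others stay bounded. Hence $p$ does not minimize $H$ plus a linear function. ∎

**Proof of Lemma 2.** For each choice $\pi$ of one action per infoset, let $w_\pi(\epsilon)\in\mathcal Z^\epsilon$ be the profile that plays every unchosen action with probability $\epsilon$. Its entries are polynomials in $\epsilon$ of degree at most $h$. A profile is affine in the action distribution at any single infoset, so every linear function on $\mathcal Z^\epsilon$ is maximized at some $w_\pi(\epsilon)$. Therefore
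$$
\begin{aligned}
Q^\epsilon&:=\{(z,g):z\in\mathcal Z^\epsilon,\ \operatorname{Gap}^\epsilon(z)\le g\le2\}\\
&\phantom{:}=\{(z,g):z\in\mathcal Z^\epsilon,\ \langle Gw_\pi(\epsilon),z\rangle\le g\le2\text{ for all }\pi\}.
\end{aligned}
$$
This is a polytope in $[0,1]^N\times[0,2]$ given by a fixed finite list of linear constraints. Their coefficients are polynomials in $\epsilon$ of degree at most $h$, and their right-hand sides are constant.

Take any $N+1$ constraints whose determinant is not the zero polynomial, and solve them as equalities. Call the solution $(v(\epsilon),g(\epsilon))$ a *candidate*. By Cramer's rule, its entries are ratios of polynomials, and the numerator of $g$ has degree at most $Nh$. Every vertex of $Q^\epsilon$ is the value at $\epsilon$ of one of the finitely many candidates.

A rational function has constant sign, possibly zero, for all small $\epsilon>0$. So each candidate is feasible either for all small $\epsilon$ or for no small $\epsilon$. Indexing the feasible ones by $j$, we obtain
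$$
Q^\epsilon=\operatorname{conv}\{(v_j(\epsilon),g_j(\epsilon))\}_j\qquad\text{for all small }\epsilon>0. \tag{3}
$$
Each $v_j$ is rational and bounded near $0$, so it has a limit $v_j(0)$. Let $B:=\{j:g_j\equiv0\}$. For $j\notin B$, the function $g_j\ge0$ has a nonzero numerator of degree at most $Nh$ and a bounded denominator. Hence $g_j(\epsilon)\ge c\,\epsilon^{Nh}$ for some $c>0$ and all small $\epsilon$. Since $\mathcal E^\epsilon\neq\emptyset$, (3) shows that $B\ne\emptyset$.

We first prove (i) and (ii) with $P:=\operatorname{conv}\{v_j(0):j\in B\}$ in place of $\mathcal E$.

(i) A convex combination $\sum_{j\in B}\mu_jv_j(0)$ is the limit of the points $\sum_{j\in B}\mu_jv_j(\epsilon_k)$. By (3), these lie in $\mathcal E^{\epsilon_k}$ for large $k$.

(ii) Write $(z_k,\operatorname{Gap}^{\epsilon_k}(z_k))$ as a convex combination as in (3). The last coordinate shows that the indices outside $B$ have total weight at most $\operatorname{Gap}^{\epsilon_k}(z_k)/(c\,\epsilon_k^{Nh})$, which tends to zero. So all limit points of $(z_k)$ lie in $P$.

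Finally, (i) gives $P\subseteq\mathcal E$, and (ii) applied to points with zero gap gives $\mathcal E\subseteq P$. ∎

**Proof of Theorem 1.** By (2) and skew-symmetry,
$$
\lambda_k\langle Gw,z_k^\star\rangle\le H^{\epsilon_k}(w)-H^{\epsilon_k}(z_k^\star)\qquad\text{for all }w\in\mathcal Z^{\epsilon_k}. \tag{4}
$$
The right-hand side is uniformly bounded, so $\operatorname{Gap}^{\epsilon_k}(z_k^\star)=O(1/\lambda_k)=o(\epsilon_k^{Nh})$. By Lemma 2(ii), any limit point $z$ of $(z_k^\star)$ lies in $\mathcal E$.

By Lemma 2(i), there are $w_k\in\mathcal E^{\epsilon_k}$ tending to $\bar z$. Since $w_k$ has zero gap, $\langle Gw_k,z_k^\star\rangle=-\langle Gz_k^\star,w_k\rangle\ge0$. So (4) gives $H^{\epsilon_k}(z_k^\star)\le H^{\epsilon_k}(w_k)$. Joint continuity yields $H^0(z)\le H^0(\bar z)$, and hence $z=\bar z$. The bounded sequence $(z_k^\star)$ has $\bar z$ as its only limit point, so it converges to $\bar z$. ∎

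## B Proofs for Section 5

**Proof of Theorem 2.** We drop $k$ and $\epsilon_k$ from the notation and set $\rho:=\lambda/(\lambda+\eta)$. For the analysis, we let the updates of the phase continue for all $t\ge0$. Write $\theta_r:=\nabla H(z_r)$ and $\theta^\star:=\nabla H(z^\star)$.

By Lemma 1(iii), the iterates and $z^\star$ are interior, so their optimality conditions are equations:
$$
\theta_{t+1/2}=\rho(\theta_{t-1/2}-\eta\Pi Gz_t),\qquad
\theta_{t+1}=\rho(\theta_{t+1/2}-\eta\Pi Gz_t),\qquad
\theta^\star=\rho(\theta^\star-\eta\Pi Gz^\star). \tag{5}
$$
For interior $w$, the definition of $D$ gives
$$
\langle\theta_r-\theta^\star,w-z^\star\rangle=D(z^\star|z_r)-D(w|z_r)+D(w|z^\star).
$$
Subtract the third equation of (5) from the first and take the inner product with $w-z^\star\in V$. After discarding the term $(1-\rho)D(w|z^\star)\ge0$, we get
$$
D(z^\star|z_{t+1/2})-D(w|z_{t+1/2})\le\rho\Big[D(z^\star|z_{t-1/2})-D(w|z_{t-1/2})-\eta\langle G(z_t-z^\star),w-z^\star\rangle\Big]. \tag{6}
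$$
Let $\Phi_t:=D(z^\star|z_{t+1/2})+D(z_{t+1/2}|z_t)$. Lemma 1(ii) gives $\|z^\star-z_t\|^2\le2\Phi_t$. It thus suffices to show that $\Phi_0\le3D(z^\star|z_0)$ and that $\Phi_t\le\rho\,\Phi_{t-1}$ for $t\ge1$.

*Initial value.* Take $t=0$ and $w=z_{1/2}$ in (6). The left-hand side is nonnegative, so we may replace $\rho$ by $1$. Using $z_{-1/2}=z_0$, $\eta\|G\|\le1$, and Lemma 1(ii), we obtain
$$
\Phi_0\le D(z^\star|z_0)+\|z_0-z^\star\|\,\|z_{1/2}-z^\star\|\le\tfrac32D(z^\star|z_0)+\tfrac12\Phi_0 .
$$

*Contraction.* For $t\ge1$, let
$$
S:=D(z_t|z_{t+1/2})+D(z_{t+1/2}|z_t)=\langle\theta_t-\theta_{t+1/2},\,z_t-z_{t+1/2}\rangle .
$$
By (5), $\theta_t-\theta_{t+1/2}=\rho\eta\,\Pi G(z_t-z_{t-1})$. Together with Lemma 1(ii), this gives
$$
2\|z_t-z_{t+1/2}\|^2\le S\le\rho\,\|z_t-z_{t-1}\|\,\|z_t-z_{t+1/2}\| .
$$
Hence $\|z_t-z_{t+1/2}\|\le\frac12\|z_t-z_{t-1}\|$, and so
$$
S\le\tfrac\rho2\|z_t-z_{t-1}\|^2\le\rho\big[D(z_t|z_{t-1/2})+D(z_{t-1/2}|z_{t-1})\big].
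$$
Add this to (6) with $w=z_t$, where the inner product vanishes by skew-symmetry. The result is $\Phi_t\le\rho\,\Phi_{t-1}$. ∎

**Proof of Theorem 3.** For an interior point $z$ of $\mathcal Z^\epsilon$, let
$$
L^\epsilon(z):=1+\max_{I,a}\log\frac1{q^\epsilon_{Ia}(z)} .
$$
Lowering $\epsilon$ can only lower $L^\epsilon(z)$. Moreover, with constants depending only on the game,
$$
\|\nabla H^\epsilon(z)\|=O\big(L^\epsilon(z)\big),\qquad L^\epsilon(z)=O\big(1+\|\nabla H^\epsilon(z)\|\big). \tag{7}
$$
The first bound is immediate from Lemma 1(i). For the second, take $v=z-u$ in the same formula:
$$
\sum_{I,a}\alpha_I\,s^\epsilon_{Ia}(u)\log\frac1{q^\epsilon_{Ia}(z)}=\langle\nabla H^\epsilon(z),z-u\rangle-H^\epsilon(z).
$$
Here the logarithms are nonnegative, $s^\epsilon_{Ia}(u)\ge u[Ia]/2$, and $H^\epsilon$ is uniformly bounded. This proves (7).

Let $L_k:=L^{\epsilon_k}(z_0^{(k)})$. The output of phase $k$ is reached from its starting point by a chain of $T_k+1$ updates. By (5), each of them increases the norm of the gradient by at most $\eta\|G\|\sqrt N\le\sqrt N$. So (7) gives
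$$
L^{\epsilon_k}\big(z^{(k)}_{T_k}\big)=O(L_k+T_k).
$$
If $\epsilon_{k+1}\le\epsilon_k$, the left-hand side bounds $L_{k+1}$. Otherwise, $L_{k+1}=O(T_{k+1})$ by the convention of Section 5. In both cases $L_{k+1}\le C(L_k+\beta^{k+1})$ with $C$ independent of $k$, and therefore $L_k\le e^{O(k)}$.

By (7) and the boundedness of $H^\epsilon$, we have $D^{\epsilon_k}(z_k^\star|z_0^{(k)})=O(L_k)$. Theorem 2 now gives
$$
\big\|z_k^\star-z^{(k)}_{T_k}\big\|^2\le\exp\Big(O(k)-\frac{\eta\,\beta^k}{\lambda_k+\eta}\Big),
$$
which tends to zero because $\lambda_k=o(\beta^k/k)$. Since $z_k^\star\to\bar z$ by Theorem 1, the outputs $z^{(k)}_{T_k}$ converge to the EFPE $\bar z$. ∎
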